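\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Optimal Exploratory Policies Determine the Model: Identification, Stability and Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-free reinforcement learning in continuous time seeks the optimal policy of an entropy-regularized control problem without estimating its coefficients. We prove that, generically, this policy contains the coefficients. Consider a time-homogeneous, uniformly elliptic diffusion in any dimension, controlled through its drift or its volatility, with a generic terminal reward. The optimal policy of a single finite horizon problem at a single temperature determines the drift and diffusion matrix of every action, and the rewards up to scaling and shaping. No transition or reward is observed, no coefficient is assumed known, and two actions suffice. The recovery is stable with every H\"older exponent below one. For fully actuated drift control on a torus of dimension $d\ge2$, the regret of a misspecified model lies between its squared $H^{-2}$ error and its squared $L^2$ error, and the index $-2$ is sharp. Hence any policy with regret $\eps$, however it was learned, yields the drift and running reward with $H^{-2}$ error $O(\sqrt\eps)$. For time-dependent coefficients, $d+4$ temperatures generically identify the drift, while $d+1$ do not.
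\end{abstract}

\noindent{\bf Keywords.} Stochastic control, reinforcement learning, entropy regularization, exploratory HJB equation, inverse problems, identifiability.

\section{Introduction}

A controller who does not know her system can estimate its coefficients and solve the estimated problem, or she can try to learn the optimal policy directly. Continuous-time reinforcement learning (RL) mostly takes the second, model-free, route, on the grounds that drifts are hard to estimate. This reasoning presupposes that the optimal policy carries much less information than the model. The present paper asks whether it does.

We work in the exploratory framework of Wang, Zariphopoulou and Zhou \cite{WZZ}, in which the optimal policy is a Gibbs density. Jia and Zhou \cite{JZ} identify its exponent as a $q$-function that can be learned from data; see \cite{Mou,YZYZ} for recent guarantees on model-free methods for diffusions. Our starting point is the paper of Ma, Wang, Zhang and Zhou \cite{MWZZ}, who treat an unknown drift $b$ and an unknown running reward $r$. Their algorithm needs these only through the combination $b\cdot\nabla u+r$, where $u$ is the value function. The policy retains this combination only up to a term independent of the action. Since one scalar mixes $d+1$ unknown coefficients with an unknown gradient, one would expect most of the model to be lost.

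We show that generically nothing is lost, apart from changes of the rewards that no decision could detect.
\begin{itemize}
\item For time-homogeneous coefficients, one optimal policy determines the drift and the diffusion matrix, stably and among all smooth models (Theorems \ref{thm-stable} and \ref{thm-id}). The rewards and the temperature are unknown too, and the diffusion may depend on the control. The hypothesis is a linear independence property of the true value function, which we call richness.
\item For any dynamics in which the control acts on the drift or on the volatility at every state (Assumption \ref{ass-eff}), and any running reward, richness holds everywhere for a generic terminal reward (Theorem \ref{thm-generic}).
\item For fully actuated drift control, with the same unknowns as in \cite{MWZZ}, regret controls the squared $H^{-2}$ error of the model, and no stronger Sobolev norm (Theorem \ref{thm-regret} and Example \ref{eg-sharp}). Every successful model-free learner thus provides an estimator of the model (Corollary \ref{cor-decode}).
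\item For time-dependent coefficients one policy says nothing about the drift. In the fully actuated case, the number of temperatures that is generically needed lies between $d+2$ and $d+4$ (Theorem \ref{thm-temp}).
\end{itemize}

Inferring primitives from optimal behavior is the subject of inverse RL and of dynamic discrete choice. There the dynamics are usually known, and the question is how far the rewards are determined; see Magnac and Thesmar \cite{MT}, Cao, Cohen and Szpruch \cite{CCS}, and Rolland et al.\ \cite{Ro}. The unavoidable ambiguity is the reward shaping of \cite{NHR}. Dynamics have been recovered from behavior on many known tasks by Reddy, Dragan and Levine \cite{RDL} and Richens et al.\ \cite{RABE}. The closest work we know is An, Hu and Xiao \cite{AHX}. They recover subjective transition probabilities on a finite state space from the variation of choice probabilities over time, under rank conditions and a normalization that takes part of the transition law as known. We also exploit variation over time. In our problem the state space is a continuum, no part of the dynamics is known, and the nondegeneracy condition is proved to be generic. We are not aware of an earlier result of this kind for controlled diffusions.

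Recovering the coefficients of a linear equation from sufficiently independent {\it observed} solutions is a familiar idea; see Bal and Uhlmann \cite{BU}, and \cite{TM} for time marginals of diffusions. Our difficulty is that the solution $u$ is hidden. We eliminate it, in the spirit of differential-algebraic identifiability \cite{LG}, by the dimension count that underlies the Ore property of differential operators (compare \cite[\S2.3.8]{Gr}). The genericity proof combines higher-order linearization \cite{KLU}, Calder\'on's products of exponentials \cite{Ca}, and an infinite codimension argument in the manner of Tougeron \cite{To}.

In \S\ref{sect-form} we set up the problem and explain the method. Identification and stability are proved in \S\ref{sect-id}, and genericity in \S\ref{sect-generic}. We compare regret with model error in \S\ref{sect-regret} and treat time-dependent coefficients in \S\ref{sect-temp}. We conclude in \S\ref{sect-concl}. Two lemmas are proved in the Appendix.

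\section{Problem Formulation}\label{sect-form}

\noindent{\bf Notations.}
\begin{itemize}
\item The state space $\cX$ is $\R^d$ or $\T^d=\R^d/\mathbb Z^d$, and $T>0$ is fixed.
\item The action space $A$ is a compact metric space with a finite measure $da$ of full support. Examples are a cube with Lebesgue measure and a finite set with counting measure.
\item $C_b^\infty$ is the Fr\'echet space of functions of $(t,x,a)$, or of some of these variables, whose $(t,x)$-derivatives of all orders are bounded and jointly continuous. The norm $\|\cdot\|_{C^k}$ involves $(t,x)$-derivatives and a supremum in $a$.
\item Primes mark a competing model. They never denote derivatives.
\end{itemize}

\subsection{Entropy-regularized stochastic control}

A {\it model} is a tuple $\cM=(b,\Sigma,r,g,\lambda)$. Here $b(x,a)$, $\Sigma(x,a)=\sigma\sigma^\top(x,a)$, $r(x,a)$ and $g(x)$ belong to $C_b^\infty$, the matrix $\Sigma$ is uniformly positive definite, and $\lambda>0$ is the temperature. The generator of action $a$ is
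\[
L^a=\tfrac12\Sigma(x,a):D^2+b(x,a)\cdot\nabla .
\]
A policy $\hat\pi(t,x,\cdot)$ is a probability density on $A$. It drives a diffusion $X$ with generator $\int_AL^a\hat\pi\,da$ and earns
\[
J(t,x;\hat\pi)=\E_{t,x}\Big[g(X_T)+\int_t^T\!\!\int_A\big(r(X_s,a)-\lambda\ln\hat\pi(s,X_s,a)\big)\hat\pi(s,X_s,a)\,da\,ds\Big].
\]
The value function $u$ solves the exploratory HJB equation
\begin{equation}\label{HJB}
u_t+\lambda\ln\int_A\exp\Big(\frac{L^au+r}{\lambda}\Big)da=0,\qquad u(T,\cdot)=g .
\end{equation}
This equation is smooth, convex and uniformly parabolic. By the Evans--Krylov and Schauder theories it has a unique solution in $C_b^\infty$; see \cite{Kr}. The optimal policy $\pi$ is given by
\begin{equation}\label{q}
q:=\lambda\ln\pi=u_t+L^au+r ,
\end{equation}
as in \cite{JZ}. Equation \eqref{HJB} says exactly that $\int_Ae^{q/\lambda}da=1$.

Our problem is to recover $\cM$ from the function $\pi$ alone. The following assumption is imposed on the true model in \S\S\ref{sect-id}--\ref{sect-regret}. It is never imposed on competitors.

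\begin{assum}\label{ass-eff}
One of the following holds.

(i) (Drift control) $\Sigma$ does not depend on $a$, and $b(x,\cdot)$ is nonconstant for every $x$.

(ii) (Volatility control) $\Sigma(x,\cdot)$ is nonconstant for every $x$.
\end{assum}

\begin{defn}\label{def-rich}
The model $\cM$ is {\it rich at $x$} if the functions
\[
t\mapsto\pa_x^\alpha u_t(t,x),\qquad t\mapsto\pa_x^\alpha u_{tt}(t,x),\qquad|\alpha|\le8d+4,
\]
are linearly independent on $[0,T]$.
\end{defn}

Richness means that a finite Gram matrix is invertible. This matrix is continuous in $x$, so the set of rich states is open.

\subsection{Plan of attack}

Differentiating \eqref{q} in time removes $r$. Fix two actions $a_0,a_1$, and put $L=L^{a_0}$, $D=L^{a_1}-L^{a_0}$ and $p=u_t$. The policy gives us
\begin{equation}\label{fh}
f:=q_t(\cdot,\cdot,a_0)=p_t+Lp,\qquad h:=q_t(\cdot,\cdot,a_1)-q_t(\cdot,\cdot,a_0)=Dp .
\end{equation}
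These are two equations for one hidden function $p$. So $f$ and $h$ satisfy compatibility conditions which depend only on $L$ and $D$. If a competitor has the same policy, its compatibility conditions hold for the true $f$ and $h$. They then become linear relations, with time-independent coefficients, between derivatives of $p$ and $p_t$. Richness forces all these relations to be trivial, and there are enough of them to give $D'=D$ and $L'=L$.

Richness itself comes from the nonlinearity of \eqref{HJB}. Without control, $p_t+Lp=0$ would be a forbidden relation. With control, the second variation of the equation produces products of solutions of the linearized equation, and no linear relation holds for all such products.

\begin{rem}\label{rem-need}
(i) Some nondegeneracy is necessary. If $g$ is constant and $r$ does not depend on $x$, then $\pi$ does not depend on the dynamics. Quadratic value functions are never rich, so linear--quadratic examples are a poor guide to this question.

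(ii) Exploration is necessary. At zero temperature, if $A$ is finite and one action has a much larger reward than the others, then that action stays optimal under all small changes of the model.

(iii) For a single policy, time homogeneity is necessary. If rewards may depend on $t$, then $\pi$ is optimal for {\it any} dynamics with $r'=\lambda\ln\pi$ and $g'=0$. We return to this case in \S\ref{sect-temp}.
\end{rem}

\section{Recovering the Model from the Policy}\label{sect-id}

Fix $x$. Let $V_n$ be the space of functionals $\mu:\phi\mapsto\sum_{|\gamma|\le n}\mu_\gamma\pa^\gamma\phi(x)$, with the Euclidean norm of the coefficients. Then
\[
\dim V_n=\binom{n+d}{d},\qquad\kappa_n:=\dim V_n-\dim V_{n-1}=\binom{n+d-1}{d-1}=\frac d{n+d}\dim V_n .
\]
For an operator $E=\sum_{1\le|\alpha|\le2}e_\alpha\pa^\alpha$ and $\mu\in V_n$, the composition $\mu E$ lies in $V_{n+2}$. Let $|E|_n$ be the Euclidean norm of $(\pa^\beta e_\alpha(x))_{\alpha,|\beta|\le n}$. The next lemma, proved in the Appendix, says that $\mu\mapsto\mu E$ is injective on most of $V_n$.

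\begin{lem}\label{lem-kernel}
For $n\ge1$ there are $c>0$ and $K\ge1$, depending only on $n$ and $d$, with the following property. If $|E|_0\ne0$, there is a subspace $G_n(E)\subset V_n$ of codimension $\kappa_n$ on which
\[
|\mu E|\ge c\,|E|_0^K\,|E|_n^{1-K}\,|\mu| .
\]
\end{lem}

\begin{thm}\label{thm-stable}
Let $\cM$ be rich at every point of a closed cube $Q$, and take all norms over $[0,T]\times Q\times A$. For each $\theta\in(0,1)$ there is $k=k(d,\theta)$ such that, for each $\Lambda$, there is $C$ with
\[
\|b'-b\|_{C^0}+\|\Sigma'-\Sigma\|_{C^0}\le C\|\pi'-\pi\|_{C^0}^\theta
\]
for every model $\cM'$ in which $b'$, $\Sigma'$ and $\ln\pi'$ have $C^k$ norm at most $\Lambda$.
\end{thm}

\begin{proof}
Dividing $r,g,u$ by $\lambda$ changes neither the policy nor richness, so let $\lambda=\lambda'=1$. Put $N=8d$ and $\eta=(N+4)/k$, with $k$ large. On a fixed box, functions with bounded $C^k$ norm satisfy the interpolation inequality
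\begin{equation}\label{interp}
\|\phi\|_{C^{N+4}}\le C\|\phi\|_{C^0}^{1-\eta}.
\end{equation}
Hence $\eps:=\|q'-q\|_{C^{N+4}}\le C\|\pi'-\pi\|_{C^0}^{1-\eta}$. We may assume that $\eps$ is small.

By Assumption \ref{ass-eff} and compactness, $Q$ splits into finitely many cubes with the following property. On each of them, for each $a_0$, there is $a_1$ such that $D=L^{a_1}-L^{a_0}$ satisfies $|D|_0\ge c>0$ throughout the cube, with $c$ independent of $a_0$. Fix such a cube and such a pair. With the notation \eqref{fh}, put
\[
E=D'-D,\qquad W=L'-L .
\]
It suffices to bound $W$. Let $K$ be an exponent for which Lemma \ref{lem-kernel} holds with $n=N$ and $n=N+2$.

\smallskip
{\it Step 1: eliminating the value function.} Fix $x$ and consider
\[
R=\{(\mu,\nu)\in V_N\times V_{N+2}:\ \mu D'L'=\nu D'\}.
\]
The equation takes place in $V_{N+4}$. Since $\kappa_n$ is nondecreasing and $\dim V_{N+4}>9\kappa_{N+4}$,
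\begin{equation}\label{count}
\dim R\ge\dim V_N+\dim V_{N+2}-\dim V_{N+4}\ge\dim V_{N+4}-6\kappa_{N+4}>3\kappa_{N+4}.
\end{equation}
For $(\mu,\nu)\in R$, the primed version of \eqref{fh} gives, at all times,
\[
\mu D'f'-\mu h'_t-\nu h'=(\mu D'L'-\nu D')p'=0 .
\]
Replacing $(f',h')$ by $(f,h)$ changes the left side by at most $C\eps(|\mu|+|\nu|)$. On the other hand,
\[
\mu D'f-\mu h_t-\nu h=(\mu E)p_t+(\mu D'L-\nu D)p .
\]
This is a linear combination of the functions in Definition \ref{def-rich}. Their Gram matrix is uniformly positive definite on $Q$. Therefore
\begin{equation}\label{key}
|\mu E|+|\mu D'L-\nu D|\le C\eps(|\mu|+|\nu|),\qquad(\mu,\nu)\in R.
\end{equation}
If in addition $\nu\in G_{N+2}(D)$, then $c|\nu|\le|\nu D|\le C|\mu|+C\eps|\nu|$. As $\eps$ is small,
\begin{equation}\label{numu}
|\nu|\le C|\mu| .
\end{equation}

{\it Step 2: the difference of two generators.} Suppose $|E|_0\ne0$ at $x$. By \eqref{count} there is a nonzero $(\mu,\nu)\in R$ with $\mu\in G_N(E)$ and $\nu\in G_{N+2}(D)$. By \eqref{numu}, $\mu\ne0$. Now \eqref{key} and Lemma \ref{lem-kernel} give
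\[
|E|_0^K\le C\eps\,|E|_N^{K-1}.
\]
This also holds where $|E|_0=0$. Taking the supremum over the cube and using \eqref{interp}, we get $\|E\|_{C^0}^{1+\eta(K-1)}\le C\eps$. A second use of \eqref{interp} yields
\[
\|E\|_{C^{N+2}}\le C\eps^{\vartheta},\qquad\vartheta:=\frac{1-\eta}{1+\eta K}.
\]

{\it Step 3: the generator.} Suppose $|W|_0\neq0$ at $x$. By \eqref{count} there is a nonzero $(\mu,\nu)\in R$ with
\[
\mu\in G_N(D),\qquad\mu D\in G_{N+2}(W),\qquad\nu\in G_{N+2}(D).
\]
Again $\mu\ne0$, and $|\mu D|\ge c|\mu|$. The definition of $R$ gives
\[
\mu DW=\nu E-\mu EW-(\mu D'L-\nu D).
\]
By \eqref{key}, \eqref{numu} and Step 2, the right side has norm at most $C\eps^\vartheta|\mu|$. Lemma \ref{lem-kernel} gives $|W|_0^K\le C\eps^\vartheta|W|_{N+2}^{K-1}$, and as in Step 2 we obtain $\|W\|_{C^0}\le C\eps^{\vartheta^2}$. Finally, $(1-\eta)\vartheta^2\ge\theta$ once $k$ is large.
\end{proof}

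We can now describe all the models that share a given policy.

\begin{thm}\label{thm-id}
Let $\cM$ be rich on a dense set of states, and let $\cM'$ be any model. Then $\pi'=\pi$ if and only if
\[
b'=b,\qquad\Sigma'=\Sigma,
\]
and, for some $z(t,x)\in C_b^\infty$,
\begin{equation}\label{shaping}
\frac{r'}{\lambda'}=\frac r\lambda-(\pa_t+L^a)z,\qquad\frac{g'}{\lambda'}=\frac g\lambda+z(T,\cdot).
\end{equation}
\end{thm}

\begin{proof}
Let $\pi'=\pi$. Theorem \ref{thm-stable} gives $(b',\Sigma')=(b,\Sigma)$ near each rich state, hence everywhere by continuity. Then \eqref{q} gives \eqref{shaping} with $z=u'/\lambda'-u/\lambda$. Conversely, under these conditions $\lambda'(u/\lambda+z)$ solves the HJB equation of $\cM'$, and \eqref{q} gives $\pi'=\pi$.
\end{proof}

\begin{rem}
By It\^o's formula, \eqref{shaping} shifts the rescaled expected reward of every control by the same amount $z(t,x)$. So the policy at one positive temperature determines the optimal controls of the unregularized problem exactly. Since it determines the dynamics, it also determines the solution of every other control problem for the same system.
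\end{rem}

\section{Generic Rewards}\label{sect-generic}

In this section $b,\Sigma,r,\lambda$ are fixed and $g$ varies. Equation \eqref{HJB} determines the Taylor series of $u$ at $(T,x)$ recursively from the jet $j=(\pa^\gamma g(x))_\gamma$. Each Taylor coefficient is a smooth function of $x$ and of finitely many entries of $j$, and it is real analytic in these entries.

Let $\mathcal L$ be the span of the operators $\pa_t^i\pa_x^\alpha$ with $i\in\{1,2\}$ and $|\alpha|\le8d+4$. Let $\cN(x,j)$ be the space of $\ell\in\mathcal L$ such that $t\mapsto(\ell u)(t,x)$ has zero Taylor series at $T$. We call $j$ {\it good at $x$} if $\cN(x,j)=\{0\}$. In that case the model is rich at $x$.

\begin{lem}\label{lem-extend}
For every $x$, $j$ and $k$, there is a jet that is good at $x$ and agrees with $j$ up to order $k$.
\end{lem}

\begin{proof}
Translate $x$ to the origin and put $s=t-T$. All computations below are with formal power series in $(s,x)$.

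Among the jets that agree with $j$ up to order $k$, choose one that minimizes $\dim\cN$, and call it $j$ again. Finitely many Taylor coefficients already cut out $\cN(0,j)$. Enlarge $k$ so that they depend only on entries of order at most $k$. Any $\tilde j$ that agrees with $j$ up to order $k$ then has $\cN(0,\tilde j)\subset\cN(0,j)$, with equality by minimality. Suppose that this common space contains some $\ell\ne0$.

Perturb $g$ by $\eps_1\phi_1+\eps_2\phi_2$, where
\[
\phi_i(x)=\frac{(\xi_i\cdot x)^{k_i}}{k_i!},\qquad k_i>k,\quad\xi_i\in\R^d\setminus\{0\}.
\]
At $\eps_1=\eps_2=0$ put $\psi_i=\pa_{\eps_i}u$ and $\chi=\pa_{\eps_1}\pa_{\eps_2}u$. Then $\ell\psi_i$ and $\ell\chi$ vanish on $\{x=0\}$. With $L^\pi=\int_AL^a\pi\,da$, differentiation of \eqref{HJB} gives
\begin{equation}\label{var}
\begin{aligned}
(\pa_s+L^\pi)\psi_i&=0,&\psi_i|_{s=0}&=\phi_i,\\
(\pa_s+L^\pi)\chi&=-\lambda^{-1}\Cov_\pi(L^a\psi_1,L^a\psi_2),\qquad&\chi|_{s=0}&=0,
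\end{aligned}
\end{equation}
where the covariance is taken in $a$.

\smallskip
{\it Step 1: leading terms.} Give $x$ degree one and $s$ degree two. Let $\Delta_*$ be the second-order part of $L^\pi$ frozen at the origin, and let $|\xi|_*^2=e^{-\xi\cdot x}\Delta_*e^{\xi\cdot x}$. This is a positive definite quadratic form. The lowest part $\psi_i^0$ of $\psi_i$ has degree $k_i$ and solves $(\pa_s+\Delta_*)\psi_i^0=0$. Thus it is the coefficient of $y_i^{k_i}$ in
\begin{equation}\label{gen}
\exp\big(y_i\,\xi_i\cdot x-s\,y_i^2|\xi_i|_*^2\big).
\end{equation}
In cases (i) and (ii) of Assumption \ref{ass-eff}, respectively, put $m=1$ and $m=2$, and
\[
\Gamma(\xi_1,\xi_2)=\Cov_\pi(b\cdot\xi_1,b\cdot\xi_2),\qquad\Gamma(\xi_1,\xi_2)=\tfrac14\Cov_\pi(\xi_1\cdot\Sigma\xi_1,\xi_2\cdot\Sigma\xi_2),
\]
with $b,\Sigma,\pi$ frozen at the origin. Since $\pi>0$, the variance $\Gamma(\xi,\xi)$ is not identically zero.

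The covariance in \eqref{var} has no terms of degree below $k_1+k_2-2m$. Its part $B^0$ of that degree is obtained by applying to $(\psi_1^0,\psi_2^0)$ the constant-coefficient bilinear operator with symbol $\Gamma$. The heat equation with zero data at $s=0$ has no nonzero formal solution. Hence $\chi$ has no terms of degree below $k_1+k_2-2m+2$, and its part $\chi^0$ of that degree satisfies
\[
(\pa_s+\Delta_*)\chi^0=-\lambda^{-1}B^0 .
\]
Let $\ell_0(\pa_s,\pa_x)\ne0$ be the part of $\ell$ of highest order, with $\pa_s$ counted twice. The lowest possible degrees in $\ell\psi_i$ and $\ell\chi$ give
\begin{equation}\label{lead}
\ell_0\psi_i^0=0\quad\text{and}\quad\ell_0\chi^0=0\qquad\text{on }\{x=0\}.
\end{equation}
These are polynomial identities in $s$, and we evaluate them at $s=1$.

\smallskip
{\it Step 2: the first variation.} By \eqref{gen} and \eqref{lead}, the entire function
\[
y\mapsto\ell_0(-y^2|\xi|_*^2,y\xi)\,e^{-y^2|\xi|_*^2}
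\]
has no Taylor coefficients of order above $k$. It is a polynomial that decays on the real line, so it is zero. Thus $\ell_0(\tau,\xi)$ vanishes on $\tau=-|\xi|_*^2$, and
\[
\ell_0(\tau,\xi)=P(\tau,\xi)\,(\tau+|\xi|_*^2)
\]
for some polynomial $P\ne0$.

\smallskip
{\it Step 3: the second variation.} Now \eqref{lead} says that $P(\pa_s,\pa_x)B^0=0$ on $\{x=0\}$. By \eqref{gen}, at $s=1$ this quantity is the coefficient of $y_1^{k_1}y_2^{k_2}$ in
\[
F(y_1,y_2)=\Gamma(y_1\xi_1,y_2\xi_2)\,P\big(-y_1^2|\xi_1|_*^2-y_2^2|\xi_2|_*^2,\ y_1\xi_1+y_2\xi_2\big)\,e^{-y_1^2|\xi_1|_*^2-y_2^2|\xi_2|_*^2}.
\]
Since $k_1,k_2>k$ are arbitrary, $\pa_{y_1}^{k+1}\pa_{y_2}^{k+1}F=0$. As $F$ is a Schwartz function, $F=0$. The polynomial $\Gamma$ is nonzero, so
\[
P(-|\xi_1|_*^2-|\xi_2|_*^2,\ \xi_1+\xi_2)=0\qquad\text{for all }\xi_1,\xi_2.
\]
Writing $\xi_1=\zeta/2+\omega$ and $\xi_2=\zeta/2-\omega$, we see that $P(\tau,\zeta)=0$ whenever $\tau\le-|\zeta|_*^2/2$. Hence $P=0$, a contradiction.
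\end{proof}

\begin{thm}\label{thm-generic}
Fix any $b,\Sigma,r,\lambda$ satisfying Assumption \ref{ass-eff}. The terminal rewards $g$ for which the model is rich at every state form a residual subset of $C_b^\infty(\cX)$. If $\cX=\T^d$, they contain an open dense set. For all such $g$, Theorems \ref{thm-stable} and \ref{thm-id} apply.
\end{thm}

\begin{proof}
Form the matrix with entries $\pa_t^n\ell u(T,x)$, where $n\ge0$ and $\ell$ runs through a basis of $\mathcal L$. A jet is good exactly when some maximal minor is nonzero. Let $\mathcal F$ be the countable family of these minors and all their partial derivatives in the entries of $j$.

Suppose $j$ is not good at $x$, and let $k$ be given. Freeze $x$ and the entries of order at most $k$. By Lemma \ref{lem-extend}, some minor is a nonzero analytic function of the remaining entries. It vanishes at $j$, necessarily to finite order. So some member of $\mathcal F$ vanishes at $(x,j)$ and has a nonzero derivative there in an entry of order above $k$.

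Repeat this $d+1$ times, each time taking $k$ above the orders of all entries on which the earlier functions depend. We obtain $d+1$ members of $\mathcal F$ that vanish at $(x,j)$ and have independent differentials there.

For a fixed $(d+1)$-tuple from $\mathcal F$, let $Z$ be the set where its members vanish with independent differentials. It is a submanifold of codimension $d+1$ in the space of pairs $(x,\text{$n$-jet})$, for some finite $n$. There are countably many such $Z$. It therefore suffices to show that, for a residual set of $g$, the graph of $x\mapsto j^ng(x)$ misses a given $Z$.

Let $\mathcal T$ be a finite-dimensional space of trigonometric polynomials which realizes every $n$-jet at every point. For each $g$, the map $(x,\phi)\mapsto(x,j^n(g+\phi)(x))$ on $\cX\times\mathcal T$ is a submersion. The preimage of $Z$ has dimension $\dim\mathcal T-1$, so its projection to $\mathcal T$ is a null set. Hence the $g$ whose graph meets a given compact subset of $Z$ form a closed set with empty interior. As $Z$ is $\sigma$-compact, the first claim follows. On $\T^d$, being good at every point is an open condition on $g$, by continuity of the minors and compactness.
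\end{proof}

\begin{rem}
(i) The proof also gives an almost sure statement. If $g$ is a Fourier series on $\T^d$ with independent Gaussian coefficients of positive, rapidly decreasing variances, then the model is rich everywhere with probability one. Indeed, one can condition on the high modes.

(ii) One may fix $g$ and perturb $r$ instead. The models with rewards $(r+L^a\phi,g)$ and $(r,g+\phi)$ have the same $u_t$. So the former is rich everywhere for generic $\phi$.
\end{rem}

\section{Regret and Model Error}\label{sect-regret}

We now take the unknowns of \cite{MWZZ}. Thus $\Sigma=\Sigma(x)$, $g$ and $\lambda$ are given, while $b$ and $r$ are unknown. Put
\[
b^\circ=b-\frac1{|A|}\int_Ab\,da,\qquad G=\int_Ab^\circ(b^\circ)^\top da .
\]
The drift is {\it fully actuated} if $G$ is invertible everywhere.

\begin{assum}\label{ass-regret}
$\cX=\T^d$ with $d\ge2$. The true model is fully actuated and rich at every state.
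\end{assum}

Competitors need no longer be smooth. Let $\mathcal B$ consist of all measurable pairs $(b',r')$ that are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $x$, where $\Lambda$ exceeds the corresponding bounds for $(b,r)$. By the gradient and Schauder estimates for semilinear equations, $u'_t$, $\nabla u'$, $D^2u'$ and $\ln\pi'$ are bounded uniformly over $\mathcal B$.

Write $\|\cdot\|_m$ for the norm of $L^2(A;H^m(\T^d))$. Adding a constant to $r'$ does not change $\pi'$, so we measure model error by
\[
\mathrm d_m(b',r')=\|b'-b\|_m+\inf_{c\in\R}\|r'-r-c\|_m .
\]
The regret of a policy in the true model is
\[
\Reg(\hat\pi)=\int_{\T^d}\big(u(0,x)-J(0,x;\hat\pi)\big)dx .
\]
It\^o's formula and \eqref{q} give
\begin{equation}\label{KL}
\Reg(\hat\pi)=\lambda\int_0^T\!\!\int_{\T^d}\Big(\int_A\hat\pi\ln\frac{\hat\pi}{\pi}\,da\Big)\varrho(t,x)\,dx\,dt ,
\end{equation}
where $\varrho(t,\cdot)$ is the density of $X_t$ under $\hat\pi$, started from the uniform law. Two-sided Gaussian bounds hold for bounded measurable drifts \cite{Ar}. Integrating them over the initial point gives $c\le\varrho\le C$, uniformly in $\hat\pi$.

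\begin{thm}\label{thm-regret}
Under Assumption \ref{ass-regret} there are $c,C>0$ such that, for all $(b',r')\in\mathcal B$,
\[
c\,\mathrm d_{-2}(b',r')^2\le\Reg(\pi')\le C\,\mathrm d_0(b',r')^2 .
\]
\end{thm}

\begin{proof}
Take $\lambda=1$. Put $\beta=b'-b$, $\rho=r'-r$, $z=u'-u$ and $\eps=\|q'-q\|_{L^2(dt\,dx\,da)}$. Since $q$ and $q'$ are bounded, \eqref{KL} shows that $\Reg(\pi')$ is comparable to $\eps^2$. By \eqref{q},
\begin{equation}\label{diff}
q'-q=z_t+\tfrac12\Sigma:D^2z+\big(b'\cdot\nabla z+\beta\cdot\nabla u+\rho\big),\qquad z(T,\cdot)=0 .
\end{equation}

{\it Step 1: the upper bound.} Both $e^q$ and $e^{q'}$ have integral one. So the action-independent term $z_t+\frac12\Sigma:D^2z$ is bounded by $C$ times the $L^2(A)$ norm of the bracket in \eqref{diff}. The energy estimate gives $\|\nabla z\|_{L^2}\le C(\|\beta\|_0+\|\rho\|_0)$, and then \eqref{diff} gives the same bound for $\eps$. Subtracting a constant from $r'$ beforehand yields the upper bound.

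\smallskip
{\it Step 2: time averages.} For the lower bound we may assume that $\eps$ is small. Write $O_m$ for a term whose $H^m$ norm in $x$, taken in $L^2$ of the other variables, is at most $C\eps$. For $\omega\in C_c^\infty(0,T)$ put
\[
U=-\int_0^T\omega_t\,u\,dt,\qquad\dot U=\int_0^T\omega_{tt}\,u\,dt,
\]
and define $U',\dot U'$ likewise. Integrating $q'-q$ against $-\omega_t$ removes the rewards:
\begin{equation}\label{avg}
\dot U'+L'^aU'-\dot U-L^aU=O_0 .
\end{equation}
Note that $U=\int\omega u_t\,dt$ and $\dot U=\int\omega u_{tt}\,dt$. By richness and compactness, we can fix finitely many $\omega$ for which the vectors $(\pa^\alpha U(x),\pa^\alpha\dot U(x))_{|\alpha|\le3}$ span the whole space at every $x$. The resulting matrix has a smooth one-sided inverse. This gives the following principle:
\begin{equation}\label{isolate}
\text{if }\sum_{|\alpha|\le3}\big(k_\alpha\pa^\alpha U+l_\alpha\pa^\alpha\dot U\big)=O_m\text{ for these }\omega,\text{ then all }k_\alpha,l_\alpha\text{ are }O_m .
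\end{equation}
Here the coefficients may depend on $(x,a)$, but not on $\omega$.

Multiply \eqref{avg} by $b^\circ$ and integrate in $a$. With $G'=\int_Ab^\circ(b')^\top da$ we get
\[
G'\nabla U'-G\nabla U=O_0 .
\]
The left side is uniformly Lipschitz and small in $L^2$, hence uniformly small. The vectors $G\nabla U$ span $\R^d$ and the $\nabla U'$ are bounded, so $G'$ has a uniformly bounded inverse. Thus $S=(G')^{-1}G$ is bounded and Lipschitz, and for each fixed $\omega\in C_c^\infty(0,T)$,
\begin{equation}\label{grad}
\nabla U'=S\nabla U+O_0 .
\end{equation}

{\it Step 3: the drift.} The curl of \eqref{grad} gives, for $i\ne j$,
\[
\sum_k\big[\pa_j(S_{ik}\pa_kU)-\pa_i(S_{jk}\pa_kU)\big]=O_{-1}.
\]
Apply \eqref{isolate} to the coefficients of $\pa_j^2U$, $\pa_i\pa_jU$ and $\pa_iU$. We find that $S_{ij}$, $S_{ii}-S_{jj}$ and $\pa_jS_{ii}-\pa_iS_{ji}$ are $O_{-1}$. Hence $\pa_jS_{ii}=O_{-2}$ for $i\ne j$. As $d\ge2$, it follows that $\nabla S_{11}=O_{-2}$. So $S=\gamma I+O_{-1}$, where $\gamma$ is the mean of $S_{11}$.

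Using \eqref{grad} for $\omega$ and for $-\omega_t$, we obtain constants $c_\omega,\dot c_\omega$ with
\[
U'=\gamma U+c_\omega+O_0,\qquad\dot U'=\gamma\dot U+\dot c_\omega+O_0 .
\]
Since $\Sigma$ is smooth and $b'$ is Lipschitz, $L'^a$ is bounded from $L^2$ to $H^{-2}$. So \eqref{avg} becomes
\[
(\gamma-1)\big(\dot U+\tfrac12\Sigma:D^2U\big)+(\gamma b'-b)\cdot\nabla U+\dot c_\omega=O_{-2}.
\]
Differentiate in $x_1$ and apply \eqref{isolate} to the coefficient of $\pa_1\dot U$. This gives $|\gamma-1|\le C\eps$, and therefore
\begin{equation}\label{beta}
\beta\cdot\nabla U+\dot c_\omega=O_{-2}.
\end{equation}
Differentiating \eqref{beta} in $x_1$ and isolating the coefficients of $\pa_1\pa_kU$ gives $\beta=O_{-3}$. The mean of \eqref{beta} then gives $|\dot c_\omega|\le C\eps$. One more use of \eqref{isolate} in \eqref{beta} yields $\beta=O_{-2}$. We have also shown that $S-I=O_{-1}$.

\smallskip
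{\it Step 4: the reward.} Multiply \eqref{diff} by $b^\circ$ and integrate in $a$, now without averaging in time:
\[
\nabla z=(S-I)\nabla u-(G')^{-1}\!\int_Ab^\circ\rho\,da+O_0 .
\]
Let $\Pi$ remove the spatial mean. Applying $\Delta^{-1}\operatorname{div}$ to the three terms gives $\Pi z=Y+\phi+y$. Here $Y$ and each of its time derivatives are $O_0$, the function $\phi$ does not depend on $t$, and $y=O_1$. Put $\Theta=\Pi(L'^a\phi+\rho)$, which does not depend on $t$. Then \eqref{diff} reads
\[
y_t+\Theta=F_1+F_2,
\]
where $F_1=\Pi(q'-q-L'^ay)$ and $F_2=-\Pi(Y_t+L'^aY+\beta\cdot\nabla u)$. We have $F_1=O_{-1}$, while $F_2$ and $\pa_tF_2$ are $O_{-2}$. Testing against a fixed cutoff in time gives $\Theta=O_{-2}$.

For a Fourier mode $n\ne0$, average over the interval $[T-T|n|^{-2},T]$ to get
\[
|\hat y(T,n)|\le C\Big(|n|\,\|\hat y(\cdot,n)\|_{L^2_t}+|n|^{-1}\|\hat F_1(\cdot,n)\|_{L^2_t}+|n|^{-2}\big(\|\hat F_2(\cdot,n)\|_{H^1_t}+|\hat\Theta(n)|\big)\Big).
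\]
Squaring, summing in $n$ and integrating in $a$ gives $y(T,\cdot)=O_0$. Since $z(T,\cdot)=0$, we get $\phi=O_0$, and hence $\Pi\rho=O_{-2}$. Finally, integrate \eqref{diff} in $(t,x)$. As $\Pi z=O_0$ and $\beta=O_{-2}$, the function $a\mapsto\int\rho(x,a)dx$ is within $C\eps$ of a constant in $L^2(A)$. Thus $\mathrm d_{-2}(b',r')\le C\eps$.
\end{proof}

\begin{eg}\label{eg-sharp}
For every model as in Assumption \ref{ass-regret}, the lower bound fails with $\mathrm d_{-s}$ for $0\le s<2$. Take $\lambda=1$ and, for large $n$,
\[
y(x)=n^{-4}\sin(2\pi nx_1),\qquad b'=b-(L^ay)\,e_1,\qquad r'=r ,
\]
where $e_1$ is the first coordinate vector. Then $(b',r')\in\mathcal B$, and testing against the sine gives $\mathrm d_{-s}\ge cn^{-2-s}$. For $z=u'-u-y\,\pa_1u$, a direct computation gives
\[
q'-q=\big(z_t+\tfrac12\Sigma:D^2z+\Sigma\nabla y\cdot\nabla\pa_1u\big)+b'\cdot\nabla z+O(n^{-4}).
\]
The bracket does not depend on $a$, so it is $O(|\nabla z|+n^{-4})$, as in Step 1. Its last term is $O(n^{-4})$ in $H^{-1}$, and $z(T,\cdot)=O(n^{-4})$. The energy estimate gives $\|\nabla z\|_{L^2}\le Cn^{-4}$. Hence $\Reg(\pi')\le Cn^{-8}=o(\mathrm d_{-s}^2)$.
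\end{eg}

Theorem \ref{thm-regret} extends to policies that do not come from any model. Let $\mathrm h(\hat\pi,\pi')$ be the $L^2(dt\,dx\,da)$ distance between $\sqrt{\hat\pi}$ and $\sqrt{\pi'}$.

\begin{cor}\label{cor-decode}
Let Assumption \ref{ass-regret} hold, let $\mathcal B_0\subset\mathcal B$ contain $(b,r)$, and let $\hat\pi$ be any measurable policy. Choose $(\hat b,\hat r)\in\mathcal B_0$ whose optimal policy minimizes $\mathrm h(\hat\pi,\cdot)$ up to $\delta>0$. Then
\[
\mathrm d_{-2}(\hat b,\hat r)^2\le C\big(\Reg(\hat\pi)+\delta^2\big).
\]
If $\mathcal B_0$ is bounded in $L^2(A;H^s)$, $s>0$, then also $\mathrm d_0(\hat b,\hat r)^2\le C(\Reg(\hat\pi)+\delta^2)^{s/(s+2)}$.
\end{cor}

\begin{proof}
Relative entropy dominates squared Hellinger distance, so \eqref{KL} gives $\mathrm h(\hat\pi,\pi)^2\le C\Reg(\hat\pi)$. The selected policy $\pi'$ satisfies $\mathrm h(\pi',\pi)\le2\mathrm h(\hat\pi,\pi)+\delta$. Since $\ln\pi$ and $\ln\pi'$ are bounded, $\Reg(\pi')\le C\mathrm h(\pi',\pi)^2$. Apply Theorem \ref{thm-regret}, and interpolate between $H^{-2}$ and $H^s$ for the last claim.
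\end{proof}

\begin{rem}
The choice of $(\hat b,\hat r)$ uses no data, so the corollary applies to every learning algorithm and every form of access to the environment. A learner with regret $\eps$ provides a model with $H^{-2}$ error $O(\sqrt\eps)$. Conversely, a model with $L^2$ error $\sqrt\eps$ provides a policy with regret $O(\eps)$. In this sense, skipping model estimation can save at most two derivatives.
\end{rem}

\section{The Case of Time-Dependent Coefficients}\label{sect-temp}

Now let $b(t,x,a)$, $r(t,x,a)$ and $\Sigma(t,x)$ belong to $C_b^\infty$, with $\Sigma$ known. By Remark \ref{rem-need}-(iii), one policy is not enough. We therefore observe the optimal policies $\pi_0,\dots,\pi_n$ at known, distinct temperatures $\lambda_0,\dots,\lambda_n$, as happens along a cooling schedule.

\begin{assum}\label{ass-temp}
$d\ge2$, the set $A$ is infinite, and $b$ is fully actuated at every $(t,x)$.
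\end{assum}

Let $u_i$ and $q_i$ correspond to $\lambda_i$, and put $U=(u_i-u_0)_{1\le i\le n}$. Subtracting the identities \eqref{q} removes the reward:
\begin{equation}\label{temp}
(\pa_t+L^a)U=(q_i-q_0)_{1\le i\le n}.
\end{equation}
The right side is observed. We fix $b,\Sigma,g$ and the temperatures, and let $r$ vary. The following lemma is proved in the Appendix.

\begin{lem}\label{lem-perturb}
Let Assumption \ref{ass-temp} hold and $(t_0,x_0)\in(0,T)\times\cX$. Let $P$ be a nonzero polynomial in finitely many derivatives of $U$ at $(t_0,x_0)$. Then $P\neq0$ for an open dense set of $r\in C_b^\infty$.
\end{lem}

\begin{thm}\label{thm-temp}
Let Assumption \ref{ass-temp} hold.

(i) With $d+4$ temperatures, the following holds for a residual set of $r$. If $(b',r',g')$ has the same optimal policies, then $b'=b$, and $r'=r-(\pa_t+L^a)z$, $g'=g+z(T,\cdot)$ for some $z\in C_b^\infty$.

(ii) With $d+1$ temperatures, for an open dense set of $r$ there is $(b',r',g)$ with $b'\ne b$ and the same optimal policies.
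\end{thm}

\begin{proof}
(i) Here $n=d+3$. Split vectors as $y=(y^1,y^2)\in\R^d\times\R^3$. Where the spatial Jacobian $DU^1$ is invertible, put
\[
\mathbf n(y)=y^2-DU^2(DU^1)^{-1}y^1 .
\]
This map annihilates the vectors $\pa_iU$. Consider the following conditions at a point $(t_0,x_0)$.
\begin{itemize}
\item[(a)] $DU^1$ is invertible.
\item[(b)] If $S$ is a matrix and $\sum_kS_{ik}\mathbf n(\pa_k\pa_jU)$ is symmetric in $(i,j)$, then $S$ is a multiple of $I$.
\item[(c)] The $3$-jets in $x$ of $\mathbf n(U_t+\frac12\Sigma:D^2U)$, $\mathbf n(U)$ and $\mathbf n(e_1),\dots,\mathbf n(e_n)$ are linearly independent, where $e_1,\dots,e_n$ are the coordinate vectors.
\end{itemize}
Each says that a matrix, rational in the derivatives of $U$, has the largest possible rank.

The conditions can hold together. For $x_0=0$, take $U^1(t_0,x)=x$ and
\[
U^2(t_0,x)=\tfrac12\Big(|x|^2,\ \sum_ii\,x_i^2,\ \big(\sum_ix_i\big)^2\Big),
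\]
and choose $U_t$ so that $U_t+\frac12\Sigma:D^2U=x_1^3e_n$ at $t_0$. In (b), the three Hessians successively force $S$ to be symmetric, diagonal and scalar. In (c), the first function is cubic, the second is $-U^2$, and the others are independent affine functions. Hence (a)--(c) follow from the nonvanishing of one nonzero polynomial. By Lemma \ref{lem-perturb} and Baire's theorem, for a residual set of $r$ they hold on a countable dense set of points. They then hold near each of these points.

Work near one of them. Equation \eqref{temp} gives $(\pa_t+L'^a)U'=(\pa_t+L^a)U$. Multiplying by $b^\circ$ and integrating in $a$ gives $G'\nabla U_l'=G\nabla U_l$ for every component $l$, with $G,G'$ as in \S\ref{sect-regret}. By (a), $G'$ is invertible. So $\nabla U_l'=S\nabla U_l$ with $S$ smooth.

Apply $\mathbf n$ to $\pa_j\pa_iU'=\pa_i\pa_jU'$. By (b), $S=\gamma I$. The same identity now gives $\pa_j\gamma\,\pa_iU=\pa_i\gamma\,\pa_jU$, so $\nabla\gamma=0$ by (a) and $d\ge2$. Thus $U'=\gamma(t)U+c(t)$ locally, and
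\[
(\gamma-1)\big(U_t+\tfrac12\Sigma:D^2U\big)+\gamma_tU+c_t+DU\,(\gamma b'-b)=0 .
\]
Applying $\mathbf n$ and using (c) gives $\gamma=1$ and $c_t=0$. Then $b'=b$ by (a). By density $b'=b$ everywhere, and we take $z=u_0'-u_0$.

(ii) Here $n=d$. By Lemma \ref{lem-perturb} we may assume that $DU$ is invertible near an interior point. Let $U'=U+\phi$, where $\phi\ne0$ is small, smooth and supported near that point. Define $b'$ there by $(\pa_t+L'^a)U'=(\pa_t+L^a)U$, which is an invertible linear system for $b'$. Put $b'=b$ elsewhere, and $r'=r+(b-b')\cdot\nabla u_0$.

The functions $u_0'=u_0$ and $u_i'=u_0+U_i'$ satisfy $q_i'=q_i$. So they solve the new HJB equations and give the same policies. If $b'=b$, then $(\pa_t+L^a)\phi=0$ with $\phi(T,\cdot)=0$, which forces $\phi=0$. Hence $b'\ne b$.
\end{proof}

\section{Conclusions}\label{sect-concl}

For a generic time-homogeneous problem, the optimal exploratory policy encodes the whole controlled diffusion. A model-free method may still be simpler or faster to run. But as its policy converges it acquires the information that defines the model, and for fully actuated drift control it does so at the rate given by Corollary \ref{cor-decode}.

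These results concern information, and they leave computation open. Our constants depend on the dimension and on the Gram matrix of Definition \ref{def-rich}, which may be badly conditioned. The estimator in Corollary \ref{cor-decode} is a search over models. It would be useful to have an efficient version, and to describe which part of the model survives when richness fails. We also do not know whether $d+2$ or $d+3$ temperatures suffice in Theorem \ref{thm-temp}.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem-kernel}}

We first show that the kernel of $\mu\mapsto\mu E$ on $V_n$ has dimension at most $\kappa_n$. By the Leibniz rule,
\[
\pa^\gamma(E\phi)(x)=\sum_\alpha\sum_{\beta\le\gamma}\binom\gamma\beta\pa^\beta e_\alpha(x)\,\pa^{\gamma+\alpha-\beta}\phi(x).
\]
Order $\mathbb Z^d$ by the sum of the coordinates, breaking ties lexicographically. This order is translation invariant. Let $\delta$ be the largest value of $\alpha-\beta$ among pairs with $|\beta|\le n$ and $\pa^\beta e_\alpha(x)\ne0$. Since $|E|_0\ne0$, the coordinates of $\delta$ sum to at least one. So $\alpha-\beta=\delta$ forces $|\beta|\le1$, and
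\[
c(\gamma)=\sum_{\alpha-\beta=\delta}\binom\gamma\beta\pa^\beta e_\alpha(x)
\]
is a nonzero affine function of $\gamma$.

Let $\gamma$ be the largest index with $\mu_\gamma\ne0$. If $c(\gamma)\ne0$, then $\mu E$ contains $\pa^{\gamma+\delta}$ with the nonzero coefficient $\mu_\gamma c(\gamma)$. Thus the leading indices of kernel elements lie in $\{c=0\}$. This set is empty if $c$ is constant. Otherwise one coordinate of $\gamma$ is determined by the others, so it contains at most $\kappa_n$ indices with $|\gamma|\le n$. The dimension of a subspace equals the number of its distinct leading indices, which proves the claim.

Let $s(E)$ be the $(\kappa_n+1)$-th smallest singular value of $\mu\mapsto\mu E$. It is a continuous semialgebraic function of the $n$-jet of the coefficients, homogeneous of degree one, and it vanishes only if $|E|_0=0$.

The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} states the following. If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^K\le C|f_1|$ for some $K$ and $C$. On the sphere $|E|_n=1$ this gives $s(E)\ge c|E|_0^K$. By homogeneity, $s(E)\ge c|E|_0^K|E|_n^{1-K}$ in general. Take for $G_n(E)$ the orthogonal complement of the first $\kappa_n$ singular vectors. \qed

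\subsection{Proof of Lemma \ref{lem-perturb}}

The equations for the $u_i$ are semilinear. By the standard parabolic estimates, $r\mapsto u_i$ is continuous on $C_b^\infty$ and maps bounded sets to bounded sets. This gives openness. For density we make two small perturbations.

First we make $\pi_0(t_0,x_0,\cdot),\dots,\pi_n(t_0,x_0,\cdot)$ linearly independent. Since $A$ is compact and infinite, it has an accumulation point. Choose distinct $a_0,\dots,a_n$ near it, and a continuous $w:A\to[0,n]$ with $w(a_l)=l$. Replace $r$ by $r+\eps w$. For fixed $\eps>0$, let the $a_l$ approach the accumulation point. The gradients of the new value functions stay bounded, so by \eqref{q},
\[
\frac{\pi_i(t_0,x_0,a_l)}{\pi_i(t_0,x_0,a_0)}\longrightarrow e^{\eps l/\lambda_i}.
\]
The limit is an invertible Vandermonde matrix, which gives the independence.

Next, put $\phi_0=0$, and choose a smooth $\phi=(\phi_1,\dots,\phi_n)$, supported in a small neighborhood of $(t_0,x_0)$, such that $P$ does not vanish at $U+\phi$. Then $P$ does not vanish at $U+\eps\phi$, except for finitely many $\eps$. We seek
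\[
\tilde r=r+\sum_{l=0}^nc_l(t,x)\,\pi_l(t_0,x_0,a)
\]
for which the value functions are $u_i+\eps\phi_i$. This amounts to the $n+1$ equations
\[
\int_A\pi_i(t,x,a)\exp\Big(\frac{\eps(\pa_t+L^a)\phi_i+\tilde r-r}{\lambda_i}\Big)da=1,\qquad0\le i\le n .
\]
At $\eps=0$ and $c=0$, their Jacobian in $c$ has entries $\lambda_i^{-1}\int_A\pi_i(t,x,a)\pi_l(t_0,x_0,a)\,da$. It is invertible near $(t_0,x_0)$ by the first step. For small $\eps$, the implicit function theorem gives a smooth solution $c$ which vanishes off the support of $\phi$ and tends to zero in $C_b^\infty$ as $\eps\to0$. Hence $\tilde r\to r$, and $P\ne0$ for $\tilde r$ when $\eps\ne0$ is small. \qed

\end{document}
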